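# Lower Bounds for Convex Approximation of Naturally Quasiconvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous naturally quasiconvex problem with a compact convex feasible set and values in $\mathbb R^l$ has the same upper image as a single-valued convex problem in $l-1$ variables. We prove that this number cannot be lowered, even for smooth, strictly naturally quasiconvex problems in two variables. For every $l\ge5$, we construct a polyhedral ordering cone and such a problem whose upper image is not a Painlevé–Kuratowski limit of upper images of single-valued convex problems in $l-2$ variables. For the Pareto cone and $l\ge4$, we show that at least $\lfloor l/2\rfloor$ variables can be necessary, and we bound the approximation error from below.

**Keywords** Vector optimization · Natural quasiconvexity · Painlevé–Kuratowski convergence · Minimal point sets · Hidden convexity · Lower bounds

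**Mathematics Subject Classification** 90C29 · 49K40 · 26B25

## 1 Introduction

Many stability results in vector optimization rest on convexity. Lucchetti and Miglierina [1] studied the convergence of minimal point sets of convex problems, and Lalitha and Chatterjee [2] treated properly quasiconvex problems. Li, Wang and Lin [3] passed to naturally quasiconvex mappings, a class considered by Tanaka [4] and, for set-valued mappings, by Kuroiwa [5]. Their lower convergence argument uses the convexity of the upper image $F(A)+P$, where $A$ is the feasible set and $P$ is the ordering cone.

This raises the question of how much larger the new class is. The mapping offered in [3, Example 3.1] to separate it from the convex class is $F(x)=(x^3,1-x^2)$ on $[0,1]$. The substitution $z=x^2$ turns it into the convex mapping $(z^{3/2},1-z)$, with the same minimal points. One may therefore hope to improve the convexity of the upper image to a convex reformulation of the problem, perhaps after adding a few variables and passing to a limit.

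Convexification by transformations is an old subject; see Kannai [6] and Horst [7]. Recently, Neussel and Stein [8] studied transformations of the objective values of multiobjective problems. Ararat, Bilir and Mastrogiacomo [9] proved that natural quasiconvexity is equivalent to convexity for conditional risk measures, under continuity and locality assumptions. It is also known that a closed convex upper image in $\mathbb R^l$ can be written as the epigraph of a convex function of $l-1$ variables; see Heyde [10]. We know of no earlier lower bound on the number of variables that a convex model of a naturally quasiconvex problem requires.

Our aim is to show that the bound $l-1$ is attained by smooth, strictly naturally quasiconvex problems on the unit square, for every $l\ge5$ and a suitable polyhedral cone. For the Pareto cone we determine the worst case up to a factor of about two. The competing convex problems are single-valued, but their feasible sets are arbitrary convex sets and their variables need not be related to the original ones.

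The proofs show that a convex model yields a low-rank approximate completion of a partial matrix indexed by points and lines. We then count parameters, as is customary for generic completion ranks [11]. Warren's theorem [12] makes the count stable under errors, in the manner of Alon, Frankl and Rödl [13]. The point–line configurations are grids of the type used by Elekes [14].

Section 2 contains the definitions, the upper bounds and three lemmas. Section 3 proves the sharp bound for polyhedral cones, Sect. 4 treats the Pareto cone, and Sect. 5 concludes.

## 2 Preliminaries

Let $P\subseteq\mathbb R^l$ be a pointed, closed and convex cone with nonempty interior, and let $P^*:=\{w:\langle w,y\rangle\ge0\ \forall y\in P\}$. We write $\mathrm{Min}_PY$ for the set of $y\in Y$ with $(Y-y)\cap(-P)=\{0\}$. The Euclidean norm is $|\cdot|$, while $\operatorname{dist}$ refers to the maximum norm. With $\mathbb B:=[-1,1]^l$, put
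$$\operatorname{haus}(U,V):=\inf\{\varepsilon>0:U\subseteq V+\varepsilon\mathbb B,\ V\subseteq U+\varepsilon\mathbb B\}.$$
Painlevé–Kuratowski (P.K.) convergence of $U_n$ to $U$ means $\limsup_nU_n\subseteq U\subseteq\liminf_nU_n$.

Unless stated otherwise, mappings are single-valued. The problem of minimizing $F$ on $A$ is denoted by $(A,F)$, and $F(A)+P$ is its *upper image*.

**Definition 2.1** (*see* [3–5]) Let $A$ be convex and write $x_\lambda:=\lambda x+(1-\lambda)\bar x$. A mapping $F:A\to\mathbb R^l$ is

(i) *$P$-convex* iff $\lambda F(x)+(1-\lambda)F(\bar x)\in F(x_\lambda)+P$ for all $x,\bar x\in A$ and $\lambda\in[0,1]$;

(ii) *naturally quasiconvex* ($P$-NQF) iff the segment $[F(x),F(\bar x)]$ meets $F(x_\lambda)+P$ for all $x,\bar x\in A$ and $\lambda\in[0,1]$;

(iii) *strictly naturally quasiconvex* ($P$-SNQF) iff this segment meets $F(x_\lambda)+\operatorname{int}P$ whenever $x\ne\bar x$ and $\lambda\in\,]0,1[$.

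**Definition 2.2** A *convex problem in $m$ variables* is a pair $(B,G)$, where $B\subseteq\mathbb R^m$ is nonempty and convex and $G:B\to\mathbb R^l$ is $P$-convex. Put
$$\Delta_m(A,F):=\inf_{(B,G)}\operatorname{haus}\big(F(A)+P,\ G(B)+P\big),$$
the infimum being over all such pairs. The *convex dimension* $\operatorname{cd}(A,F)$ is the least $m$ with $\Delta_m(A,F)=0$.

Clearly $\Delta_m$ is nonincreasing in $m$. We first record the upper bounds. Part (i) is the epigraph representation mentioned in the introduction.

**Proposition 2.1** *Let $A\subseteq\mathbb R^k$ be nonempty, compact and convex, and let $F$ be continuous and $P$-NQF. Then (i) $\operatorname{cd}(A,F)\le l-1$; (ii) $\operatorname{cd}(A,F)\le1$ if $k=1$.*

*Proof* The set $U:=F(A)+P$ is closed. It is convex, because a continuous $P$-NQF mapping on a convex set has a convex upper image ([5]; see [3, Lemma 2.2]).

(i) Take $y_0\in\operatorname{int}P$ and a linear hyperplane $H$ not containing $y_0$. The function $\tau(z):=\min\{t:z+ty_0\in U\}$ is finite and convex on $H$. Hence $G(z):=z+\tau(z)y_0$ is $P$-convex, and $G(H)+P=U$.

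(ii) Take finitely many points whose images are $\varepsilon$-dense in $F(A)$, and discard repeated and dominated images. This leaves $x_0<\dots<x_n$ with pairwise incomparable images $y_j$. For $0<j<n$ there is $\eta_j\in[0,1]$ with $\eta_jy_{j-1}+(1-\eta_j)y_{j+1}\in y_j+P$, and incomparability gives $0<\eta_j<1$.

Choose $z_0<\dots<z_n$ with $z_j=\eta_jz_{j-1}+(1-\eta_j)z_{j+1}$. The piecewise affine mapping with $G(z_j)=y_j$ has $P$-increasing slopes, so it is $P$-convex. Its upper image is contained in $U$ and is $\varepsilon$-dense there. □

The next result connects $\Delta_m$ with P.K. convergence.

**Proposition 2.2** *Let $F(A)$ be nonempty and compact. Let $(B_n,G_n)$ be convex problems in $m$ variables with upper images $U_n$. Then $\Delta_m(A,F)=0$ in each of the following cases:*

*(i) $U_n\xrightarrow{\rm P.K.}F(A)+P$;*

*(ii) the sets $U_n$ are closed and $\mathrm{Min}_PG_n(B_n)\xrightarrow{\rm P.K.}\mathrm{Min}_PF(A)$.*

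*Proof* Connected sets with a nonempty lower limit and a bounded upper limit eventually lie in one bounded set. Otherwise, infinitely many of them would meet a fixed large sphere disjoint from the upper limit.

(i) Choose $\alpha$ with $F(A)\subseteq\alpha-\operatorname{int}P$, and put $C_n:=U_n\cap(\alpha-P)$. These sets are convex. Their lower limit contains $F(A)$, and their upper limit lies in the bounded set $(F(A)+P)\cap(\alpha-P)$. By the observation above and compactness, for every $\varepsilon>0$ and all large $n$,
$$F(A)\subseteq C_n+\varepsilon\mathbb B,\qquad C_n\subseteq F(A)+P+\varepsilon\mathbb B.$$
It remains to note that $C_n+P$ is the upper image of the restriction of $G_n$ to the convex set $\{z\in B_n:G_n(z)\in\alpha-P\}$.

(ii) For large $n$, the set $M_n:=\mathrm{Min}_PG_n(B_n)=\mathrm{Min}_PU_n$ is nonempty. Hence no nonzero element of $-P$ is a recession direction of $U_n$, and all sections $U_n\cap(y-P)$ are compact. It follows that $U_n=M_n+P$.

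By Naccache's theorem [15], the minimal point set of a closed convex set with compact sections is connected. So the observation applies to $M_n$, and $\operatorname{haus}(M_n,\mathrm{Min}_PF(A))\to0$. Since $F(A)+P=\mathrm{Min}_PF(A)+P$, the conclusion follows. □

The following explicit example already shows that the convex dimension is unbounded for $k=2$. It uses the volume argument of Danzer and Grünbaum [16].

*Example 2.1* Let $l\ge3$, $P=\mathbb R^l_+$, and let $A$ be a disc. Choose affine functions $\alpha_1,\dots,\alpha_l$ with maximum $1$ on $A$ such that the caps $\{x\in A:\alpha_i(x)>0\}$ are disjoint. Let $y^i$ have $i$th coordinate $-1$ and all other coordinates $1$, and put $F:=\sum_i\max\{\alpha_i,0\}\,y^i$.

For $w\in P^*$, at most one of the numbers $\langle w,y^i\rangle$ is negative. So each nonempty sublevel set of $\langle w,F\rangle$ is an intersection of $A$ with half-planes. By separation, $F$ is $P$-NQF.

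Suppose that a convex problem $(B,G)$ in $m\ge1$ variables has error less than $\varepsilon<1/2$. Since $F_i+F_j\ge0$ for $i\ne j$, we have $G_i+G_j\ge-2\varepsilon$. There are also $z_i\in B$ with $G(z_i)\le y^i+(\varepsilon,\dots,\varepsilon)$. Let $Z$ be their convex hull, and let $0<t<1/2-\varepsilon$. On $(1-t)z_i+tZ$ we have $G_i\le-1+2t+\varepsilon<-\varepsilon$. These $l$ subsets of $Z$ are therefore disjoint, and comparing volumes in the affine hull of $Z$ gives $lt^m\le1$. Thus
$$\Delta_m(A,F)\ge\tfrac12-l^{-1/m},\qquad\operatorname{cd}(A,F)\ge\log_2l.$$

To replace the logarithm by a linear bound, we need three lemmas. Given a point $x$ and a unit vector $v$, we write $f'$ and $f''$ for the first two derivatives of $t\mapsto f(x+tv)$ at $t=0$. The first lemma is a vector form of the usual second-order test for strict quasiconvexity.

**Lemma 2.1** *Let $F$ be of class $C^2$ near a convex set $A$. If for every $x\in A$ and every unit vector $v$ there is $c\in\mathbb R$ with $F''-cF'\in\operatorname{int}P$, then $F$ is $P$-SNQF on $A$.*

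*Proof* Suppose that Definition 2.1 (iii) fails for $x,\bar x,\lambda$. Separation gives $w\in P^*\setminus\{0\}$ such that $f:=\langle w,F\rangle$ satisfies $\max\{f(x),f(\bar x)\}\le f(x_\lambda)$. So $f$ attains its maximum over $[x,\bar x]$ at a point of $]x,\bar x[$. At that point, in the direction of the segment, $f'=0$ and $f''\le0$. This contradicts $\langle w,F''-cF'\rangle>0$. □

No continuity of $c$ in $(x,v)$ is required, and both constructions below use this freedom.

**Lemma 2.2** *Suppose that $\Delta_m(A,F)<\varepsilon$. Then there are points $z_x\in\mathbb R^m$, $x\in A$, with the following property. Let $\pi^+,\pi^-$ be affine functions on $\mathbb R^l$ whose gradients belong to $P^*$ and have $\ell_1$-norm at most $R$. If $\sigma:=(\pi^++\pi^-)\circ F$ is nonnegative on $A$, then there is an affine function $\varphi$ on $\mathbb R^m$ such that*
$$|\varphi(z_x)-\pi^+(F(x))|\le\sigma(x)+3R\varepsilon,\qquad\forall x\in A.\tag{1}$$

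*Proof* Take a convex problem $(B,G)$ with error less than $\varepsilon$. For each $x\in A$, choose $z_x\in B$ with $F(x)\in G(z_x)+P+\varepsilon\mathbb B$. For any $\pi^\pm$ as in the statement,
$$\pi^\pm(G(z_x))\le\pi^\pm(F(x))+R\varepsilon.$$
From $G(B)\subseteq F(A)+P+\varepsilon\mathbb B$ we also get
$$-\pi^-\circ G-2R\varepsilon\le\pi^+\circ G\quad\text{on }B.$$
The left side is concave, the right side is convex, and both are finite on $B$. By Fenchel's duality theorem [17, Theorem 31.1], an affine function $\varphi$ lies between them. Hence
$$\pi^+(F(x))-\sigma(x)-3R\varepsilon\le\varphi(z_x)\le\pi^+(F(x))+R\varepsilon.\qquad\square$$

The points $z_x$ do not depend on $\pi^\pm$. We shall apply the lemma to many pairs, each with $\sigma$ almost zero along a line.

Let $S$ and $\mathcal L$ be nonempty finite sets of points and lines in the plane, and put $\mathcal I:=\{(L,s)\in\mathcal L\times S:s\in L\}$. Let $\mathcal Z_m\subseteq\mathbb R^{\mathcal I}$ consist of all arrays $(\varphi_L(z_s))_{(L,s)\in\mathcal I}$, where $z_s\in\mathbb R^m$ and the $\varphi_L$ are affine functions on $\mathbb R^m$.

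**Lemma 2.3** *Let $\theta\in\,]0,1[$ and $Q:=\lceil22^{1/\theta}\rceil$. Assume that*
$$d:=m|S|+(m+1)|\mathcal L|\le(1-\theta)|\mathcal I|.$$
*Then for every $a\in\mathbb R^{\mathcal I}$ and $t>0$ there is $\xi\in\{1,\dots,Q\}^{\mathcal I}$ with $\operatorname{dist}(a+t\xi,\mathcal Z_m)\ge t/2$.*

*Proof* Warren's theorem [12] states that $n\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4\mathrm eDn/d)^d$ sign vectors in $\{-1,1\}^n$.

Put $I:=|\mathcal I|$. The set $\mathcal Z_m$ is the image of a polynomial mapping $T:\mathbb R^d\to\mathbb R^{\mathcal I}$ of degree at most two. Consider the $IQ$ polynomials
$$T_j-a_j-t(q-\tfrac12),\qquad j\in\mathcal I,\ 1\le q\le Q.$$
At a point where $\|T-a-t\xi\|_\infty<t/2$, they are positive for $q\le\xi_j$ and negative for $q>\xi_j$. So their signs determine $\xi$. If the conclusion failed, then, using $(I/d)^d\le\mathrm e^{I-d}$, we would get
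$$Q^I\le(8\mathrm eIQ/d)^d\le Q^d(8\mathrm e)^I.$$
This gives $Q^\theta\le8\mathrm e<22$, a contradiction. □

## 3 The Sharp Lower Bound for Polyhedral Cones

From now on, $A:=[0,1]^2$ and $\Omega:=\{(x,v):x\in A,\ |v|=1\}$. In this section, we fix $l\ge5$ and put $N:=2l^2$. Let
$$S:=\Big\{\Big(\frac il,\frac j{2lN}\Big):1\le i\le l,\ 1\le j\le2lN\Big\},$$
and let $\mathcal L$ consist of the lines $2lNx_2=alx_1+b$ with $1\le a\le N$ and $1\le b\le lN$. Here $i,j,a,b$ are integers. Every line contains exactly $l$ points of $S$. Moreover, $|S|=4l^4$ and $|\mathcal L|=4l^5$, so
$$(l-2)|S|+(l-1)|\mathcal L|<l|\mathcal L|=|\mathcal I|.\tag{2}$$

For $L\in\mathcal L$, let $v_L$ be a unit vector parallel to $L$, and let $u_L$ be an affine function with unit gradient that vanishes on $L$. The sets $\Omega_L:=(A\cap L)\times\{\pm v_L\}$ are compact and pairwise disjoint. Put
$$\kappa:=10^{-4},\qquad c_0:=10^{-2},\qquad p(x):=1-\kappa|x|^2.$$

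**Definition 3.1** A pair $(f,g)$ of smooth functions near $A$ is *adapted to $L$* iff

(a) $g=0$ on $A\cap L$ and $g>0$ on $A\setminus L$;

(b) for every $c\in[-c_0,c_0]$, we have $g''-cg'\ge0$ on $\Omega$, with strict inequality outside $\Omega_L$;

(c) $|f''|<c_0|f'|$ on $\Omega_L$.

**Proposition 3.1** *The pair $f=\langle v_L,\cdot\rangle/p$, $g=u_L^2/p$ is adapted to $L$.*

*Proof* On $\Omega$ we have $1-2\kappa\le p\le1$, $|p'|\le3\kappa$ and $p''=-2\kappa$. Condition (a) is clear. Write $u:=u_L$ and $\zeta:=u'-up'/p$. Differentiation gives
$$pg'=2u\zeta+\frac{u^2p'}p,\qquad pg''=2\zeta^2+\frac{2\kappa u^2}p.$$
For $|c|\le c_0$, therefore,
$$p(g''-cg')=2\zeta^2-2cu\zeta+(2\kappa-cp')\frac{u^2}p\ge\zeta^2+(2\kappa-3\kappa c_0-c_0^2)u^2\ge\zeta^2+\frac\kappa2u^2.$$
The last expression vanishes only if $u=u'=0$, that is, on $\Omega_L$. This proves (b).

For $a:=\langle v_L,\cdot\rangle$, we have $|a|\le\sqrt2$ and $|a'|=1$ on $\Omega_L$. The formulas
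$$f'=\frac{a'}p-\frac{ap'}{p^2},\qquad f''=-\frac{2a'p'}{p^2}+\frac{2a(p')^2}{p^3}+\frac{2\kappa a}{p^2}$$
give $|f'|\ge1/2$ and $|f''|\le10\kappa<c_0/2$ there. This proves (c). □

Next we obtain all these pairs from one mapping, which also puts the $l$ points of each line in general position.

**Proposition 3.2** *There are a $C^\infty$ mapping $F:A\to\mathbb R^l$ and affine functions $\psi_L,\gamma_L$ on $\mathbb R^l$ such that, for every $L\in\mathcal L$,*

*(i) $(\psi_L\circ F,\gamma_L\circ F)$ is adapted to $L$;*

*(ii) the $l$ points $F(s)$, $s\in S\cap L$, are affinely independent.*

*Proof* Start from
$$F^0(x):=\frac1{p(x)}\,(x_1,\ x_2,\ x_1^2,\ x_1x_2,\ x_2^2,\ 0,\dots,0).$$
Note that $1/p=1+\kappa(F^0_3+F^0_5)$. Hence, for each polynomial $q$ of degree at most two, there is an affine function $\lambda_q$ of the first five coordinates with $\lambda_q\circ F^0=q/p$. Put $\psi_L:=\lambda_{\langle v_L,\cdot\rangle}$ and $\gamma_L:=\lambda_{u_L^2}$. By Proposition 3.1, (i) holds for $F^0$.

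For $s\in S$, define the subspace
$$E_s:=DF^0(s)\mathbb R^2+(\{0\}\times\mathbb R^{l-5}).$$
The gradient of $u_L^2/p$ vanishes on $L$, so
$$\langle\nabla\gamma_L,d\rangle=0\qquad\text{for }s\in S\cap L,\ d\in E_s.\tag{3}$$

Fix $L$, with points $s_1,\dots,s_l$. We claim that the points $y_j:=F^0(s_j)+d_{s_j}$ are affinely independent for some choice of $d_{s_j}\in E_{s_j}$. Take $d_{s_j}=0$ for $j\le3$ and $d_{s_j}=DF^0(s_j)\nabla u_L$ for $j=4,5$. For $j\ge6$, take the $j$th coordinate vector.

Suppose that $\sum\alpha_jy_j=0$ and $\sum\alpha_j=0$. The last $l-5$ coordinates give $\alpha_j=0$ for $j\ge6$. For an affine function $a$ on the plane,
$$\lambda_{u_La}(y_j)=0\quad(j\le3),\qquad\lambda_{u_La}(y_j)=\frac{a(s_j)}{p(s_j)}\quad(j=4,5).$$
Choosing $a$ to vanish at exactly one of $s_4,s_5$ gives $\alpha_4=\alpha_5=0$. Finally, $\sum_{j\le3}\alpha_jq(s_j)/p(s_j)=0$ for every $q$ of degree at most two, so $\alpha_1=\alpha_2=\alpha_3=0$. This proves the claim.

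Thus the Gram determinant of $y_2-y_1,\dots,y_l-y_1$ is a nonzero polynomial on $\prod_{s\in S}E_s$. The product of these polynomials over all $L$ is also nonzero. Hence there are arbitrarily small families $(d_s)_{s\in S}$ that give affine independence on every line at once.

Fix smooth functions $\beta_s$ with $\beta_s(s)=1$. Require the support of $\beta_s$ to be compact, to contain no other point of $S$, and to miss every line of $\mathcal L$ not passing through $s$. For a family $(d_s)$ as above, put
$$F:=F^0+\sum_{s\in S}\beta_sd_s.$$
Then (ii) holds. By (3), $\gamma_L\circ F$ equals $u_L^2/p$ outside a fixed compact set disjoint from $L$. Over the part of that set in $A$, the inequalities in (a) and (b) hold for $u_L^2/p$ with a positive margin, uniformly in $v$ and $c$. Condition (c) also holds for $F^0$ with a positive margin. Since $F\to F^0$ in $C^2$ as $(d_s)\to0$, a sufficiently small family gives (i). □

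**Theorem 3.1** *For every $l\ge5$, there are a pointed polyhedral cone $P\subseteq\mathbb R^l$ with nonempty interior and a $C^\infty$, $P$-SNQF mapping $F:[0,1]^2\to\mathbb R^l$ such that*
$$\operatorname{cd}([0,1]^2,F)=l-1.$$

*Proof* Take $F,\psi_L,\gamma_L$ from Proposition 3.2.

*Step 1: adjustment of $\psi_L$.* Condition (c) persists under small changes of $\psi_L$. By Proposition 3.2 (ii), such changes can vary the $l$ values $\psi_L(F(s))$, $s\in S\cap L$, independently. So the arrays $(\psi_L(F(s)))$ for which all pairs remain adapted contain a nonempty open subset of $\mathbb R^{\mathcal I}$. By (2), Lemma 2.3 applies with $m=l-2$ and some $\theta>0$. Using it with a small $t$, we may assume that
$$\rho:=\operatorname{dist}\big((\psi_L(F(s)))_{(L,s)\in\mathcal I},\ \mathcal Z_{l-2}\big)>0.\tag{4}$$
Write $f_L:=\psi_L\circ F$ and $g_L:=\gamma_L\circ F$.

*Step 2: choice of $c$.* Take pairwise disjoint, relatively open sets $W_L\supseteq\Omega_L$ in $\Omega$ on which $|f_L''|<c_0|f_L'|$. Define $c:=f_L''/f_L'$ on $W_L$, and $c:=0$ outside these sets. Then $|c|\le c_0$. Write $\mathcal Df:=f''-cf'$.

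The function $\mathcal Df_L$ is bounded on $\Omega$ and vanishes on $W_L$. By (b), $\mathcal Dg_L\ge0$ on $\Omega$. By compactness of $(\Omega\setminus W_L)\times[-c_0,c_0]$, the function $\mathcal Dg_L$ has a positive infimum outside $W_L$. Hence there is $K>0$ such that
$$\mathcal D(\pm f_L+Kg_L)\ge0\quad\text{on }\Omega,\qquad\forall L\in\mathcal L.\tag{5}$$

Put $\gamma:=\gamma_{L_1}+\gamma_{L_2}$ for two distinct lines $L_1,L_2\in\mathcal L$. Then $\gamma\circ F\ge0$ on $A$, and $\mathcal D(\gamma\circ F)$ has a positive infimum on $\Omega$. Since $\mathcal DF$ is bounded, there is a basis $w_1,\dots,w_l$ of $\mathbb R^l$, consisting of vectors close to $\nabla\gamma$, with $\inf_\Omega\langle w_j,\mathcal DF\rangle>0$ for every $j$.

*Step 3: the cone.* Choose $\mu>0$ with $\mu\max_A(\gamma\circ F)\le\rho/6$, and put
$$\pi_L^\pm:=\pm\psi_L+K\gamma_L+\mu\gamma.$$
Let $P$ be the polyhedral cone defined by all the inequalities $\langle\nabla\pi_L^\pm,y\rangle\ge0$ and $\langle w_j,y\rangle\ge0$. It is pointed because the $w_j$ form a basis. By Step 2, the vector $\mathcal DF(x,v)$ satisfies every defining inequality strictly, so it lies in $\operatorname{int}P$. By Lemma 2.1, $F$ is $P$-SNQF.

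*Step 4: the lower bound.* Let $R$ bound the $\ell_1$-norms of all $\nabla\pi_L^\pm$. The function
$$\sigma_L:=(\pi_L^++\pi_L^-)\circ F=2Kg_L+2\mu\,\gamma\circ F$$
is nonnegative on $A$. For $s\in S\cap L$, we have $g_L(s)=0$, and so
$$\sigma_L(s)\le\rho/3,\qquad|\pi_L^+(F(s))-\psi_L(F(s))|\le\rho/6.$$
If $\Delta_{l-2}(A,F)<\varepsilon$, Lemma 2.2 gives points $z_s\in\mathbb R^{l-2}$ and affine functions $\varphi_L$ with
$$|\varphi_L(z_s)-\psi_L(F(s))|\le\rho/2+3R\varepsilon,\qquad\forall(L,s)\in\mathcal I.$$
By (4), $\varepsilon\ge\rho/(6R)$. Thus $\Delta_{l-2}(A,F)>0$, and Proposition 2.1 (i) completes the proof. □

Together with Proposition 2.2, this gives the following.

**Corollary 3.1** *Let $P$ and $F$ be as in Theorem 3.1, and let $(B_n,G_n)$ be convex problems in at most $l-2$ variables. Their upper images do not converge to $F(A)+P$ in the P.K. sense. If these upper images are closed, then $\mathrm{Min}_PG_n(B_n)$ does not converge to $\mathrm{Min}_PF(A)$ in the P.K. sense either.*

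*Remark 3.1* By Proposition 2.1, Theorem 3.1 is optimal in two respects: $l-1$ cannot be increased, and two variables cannot be replaced by one. The problem also satisfies all the assumptions imposed on the limit problem in [3, Theorems 3.4 and 4.1], since $A$ is compact and singletons are compact and rotund.

## 4 Lower Bounds for the Pareto Cone

In this section, $P=\mathbb R^l_+$ and $l\ge4$. In Sect. 3 the free parameters were placed in the cone, and the lines outnumbered the points. Now they are placed in the mapping, and the points outnumber the lines.

Fix $\theta\in\,]0,1[$ and put
$$r:=\lfloor l/2\rfloor,\qquad m:=\lfloor(1-\theta)r\rfloor,\qquad N:=\lceil4r/\theta\rceil,\qquad Q:=\lceil22^{2/\theta}\rceil.$$
For $1\le i\le r$, let $u_i(x):=x_2-(i/r)x_1$. Let $a_i(x):=x_1$ for $i<r$, and $a_r(x):=x_2$. With integers $j,k$, put
$$S:=\Big\{\Big(\frac jN,\frac k{Nr}\Big):1\le j\le N,\ 1\le k\le Nr\Big\}.$$
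Let $\mathcal L$ consist of all level lines of $u_1,\dots,u_r$ that meet $S$. Each point of $S$ lies on exactly one line of each slope, so we identify $\mathcal I$ with $\{1,\dots,r\}\times S$.

On $S$, the function $Nru_i$ takes integer values of modulus less than $Nr$. Hence $|\mathcal L|\le2Nr^2$, while $|\mathcal I|=N^2r^2$. Since $m+1\le r$,
$$m|S|+(m+1)|\mathcal L|\le(1-\theta)|\mathcal I|+2Nr^3\le(1-\theta/2)|\mathcal I|.\tag{6}$$

Fix once and for all a smooth function $\beta:\mathbb R^2\to[0,1]$ with $\beta(0)=1$ and support in $]-\frac12,\frac12[^2$. For $\xi\in\{1,\dots,Q\}^{\mathcal I}$, define
$$h_i(x):=\frac1{QN^2r^2}\sum_{s\in S}\xi_{i,s}\,\beta\big(N(x_1-s_1),\ Nr\,u_i(x-s)\big).$$
For fixed $i$, the points $(Ns_1,Nru_i(s))$ are distinct elements of $\mathbb Z^2$. So the summands have disjoint supports, and $h_i(s)=\xi_{i,s}/(QN^2r^2)$. By the chain rule, there is an absolute constant $C\ge1$ such that, on $\Omega$,
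$$|h_i|\le1,\qquad|h_i'|\le C,\qquad|h_i''|\le C\big(v_1^2/r^2+u_i(v)^2\big).\tag{7}$$

Put $K:=8C$ and $M:=25C^2$. For $0<\delta\le1/(3C)$, let $F$ have the $2r$ components
$$F_i^\pm(x):=\pm\big(a_i(x)+\delta h_i(x)\big)+K\delta\,u_i(x)^2+M\delta^2|x|^2.\tag{8}$$
If $l$ is odd, repeat one component. We denote the corresponding coordinates of $y\in\mathbb R^l$ by $y_i^\pm$. All constants implied by $O(\cdot)$ below are absolute.

**Proposition 4.1** *For every $\xi$ and $\delta$ as above, $F$ is $P$-SNQF on $A$.*

*Proof* Let $V_i$ be the set of unit vectors $v$ with $|u_i(v)|<|v_1|/(2r)$. These sets are disjoint, because $|u_i(v)-u_j(v)|\ge|v_1|/r$ for $i\ne j$. On $V_i$ we have $|v_2|<|v_1|$ if $i<r$, and $|v_2|>\frac34|v_1|$ if $i=r$. In both cases $|a_i(v)|\ge1/2$.

Define $b(x,v):=h_j''/a_j(v)$ if $v\in V_j$, and $b(x,v):=0$ if $v$ lies in no $V_j$. By (7),
$$|b|\le\tfrac52Cv_1^2/r^2\le C.$$
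If $v\in V_i$, then $h_i''-ba_i(v)=0$. If $v\notin V_i$, then $v_1^2/r^2\le4u_i(v)^2$. So, on all of $\Omega$,
$$|h_i''-ba_i(v)|\le15C\,u_i(v)^2.\tag{9}$$
With $c:=\delta b$, we compute
$$\begin{aligned}(F_i^\pm)''-c(F_i^\pm)'={}&\delta\big[\pm(h_i''-ba_i(v))+2Ku_i(v)^2\big]\\&+\delta^2\big[2M\mp bh_i'-2Kb\,u_i(x)u_i(v)-2M\delta b\langle x,v\rangle\big].\end{aligned}$$
The first bracket is nonnegative by (9). Since $|u_i(x)|\le1$, $|u_i(v)|\le\sqrt2$ and $|\langle x,v\rangle|\le\sqrt2$, the second is at least $2M-C^2-23C^2-M=C^2>0$. Lemma 2.1 applies. □

**Proposition 4.2** *Put $a:=(a_i(s))_{(i,s)\in\mathcal I}$ and $t:=\delta/(QN^2r^2)$. There is an absolute constant $C_2$ such that $\Delta_m(A,F)<\delta^2$ implies*
$$\operatorname{dist}(a+t\xi,\mathcal Z_m)\le C_2\delta^2.$$

*Proof* Let $L=\{u_i=\tau\}\in\mathcal L$, so that $|\tau|\le1$. On $A$ we have $F_1^\pm=\pm x_1+O(\delta)$ and $F_r^\pm=\pm x_2+O(\delta)$. Both coefficients of the linear form $-\tau u_i$ have modulus at most one. Hence there is $w\in\mathbb R^l_+$, of $\ell_1$-norm at most two, with
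$$\langle w,F(x)\rangle=-\tau u_i(x)+O(\delta),\qquad\forall x\in A.$$
Define
$$\pi^+(y):=y_i^+-K\delta\tau^2,\qquad\pi^-(y):=y_i^-+4K\delta\langle w,y\rangle+3K\delta\tau^2+C_1\delta^2.$$
Their gradients lie in $P^*$ and have $\ell_1$-norm at most $1+8K\delta\le23$. By (8),
$$\sigma(x):=(\pi^++\pi^-)(F(x))=2K\delta\,(u_i(x)-\tau)^2+C_1\delta^2+O(\delta^2),$$
where the last term does not depend on $C_1$. For a sufficiently large absolute constant $C_1$, we therefore have $\sigma\ge0$ on $A$ and $\sigma\le2C_1\delta^2$ on $A\cap L$. For $s\in S\cap L$, moreover,
$$\pi^+(F(s))=a_i(s)+t\xi_{i,s}+O(\delta^2).$$
Now apply Lemma 2.2 with $\varepsilon=\delta^2$ to the pairs belonging to all $L\in\mathcal L$. The resulting array $(\varphi_L(z_s))\in\mathcal Z_m$ is within $O(\delta^2)$ of $a+t\xi$. □

**Theorem 4.1** *For every $\theta\in\,]0,1[$ there is $c_\theta>0$ with the following property. For every $l\ge4$, there is a $C^\infty$, $\mathbb R^l_+$-SNQF mapping $F:[0,1]^2\to\mathbb R^l$ whose components satisfy*
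$$|F_j'|\le2,\qquad|F_j''|\le1\quad\text{on }\Omega,\tag{10}$$
*and for which*
$$\Delta_m([0,1]^2,F)\ge c_\theta\,l^{-8}\qquad\text{whenever }m\le(1-\theta)\lfloor l/2\rfloor.$$

*Proof* It suffices to treat $m=\lfloor(1-\theta)r\rfloor$. Put $\delta:=1/(C_3QN^2r^2)$, where $C_3>\max\{3C,2C_2\}$ is an absolute constant. By (7) and (8), we have $|F_j'|\le1+O(\delta)$ and $|F_j''|=O(\delta)$. So (10) holds for every $\xi$ if $C_3$ is large enough.

By (6) and Lemma 2.3, applied with $\theta/2$, there is $\xi$ with
$$\operatorname{dist}(a+t\xi,\mathcal Z_m)\ge t/2=C_3\delta^2/2>C_2\delta^2.$$
The corresponding $F$ is $P$-SNQF by Proposition 4.1, and $\Delta_m(A,F)\ge\delta^2$ by Proposition 4.2. Finally, $N\le5r/\theta$ and $Q$ depends only on $\theta$, so $\delta^2\ge c_\theta l^{-8}$. □

**Corollary 4.1** *For every $l\ge4$, there is a $C^\infty$, $\mathbb R^l_+$-SNQF mapping $F$ on $A$ with $\operatorname{cd}(A,F)\ge\lfloor l/2\rfloor$. For this mapping, the conclusions of Corollary 3.1 hold for all sequences of convex problems in fewer than $\lfloor l/2\rfloor$ variables.*

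*Proof* Take $\theta=1/\lfloor l/2\rfloor$ in Theorem 4.1, and use Proposition 2.2. □

The next result shows that, when the number of objectives is unrestricted, the worst-case error decays only polynomially in the number of variables.

**Corollary 4.2** *Let $\overline\Delta_m$ be the supremum of $\Delta_m(A,F)$ over all $l$ and all smooth $\mathbb R^l_+$-SNQF mappings on $A$ satisfying (10). There is an absolute constant $c_1>0$ such that*
$$c_1m^{-8}\le\overline\Delta_m\le3m^{-1/2},\qquad\forall m\ge1.$$

*Proof* For the lower bound, take $\theta=1/2$ and $l=4m$ in Theorem 4.1. For the upper bound, choose $x^1,\dots,x^m\in A$ such that every point of $A$ is within Euclidean distance $\sqrt{2/m}$ of one of them. Let $G(z):=\sum_jz_jF(x^j)$ on the standard simplex of $\mathbb R^m$. Its upper image lies in the convex set $F(A)+P$ and, by (10), is $2\sqrt{2/m}$-dense there. □

*Remark 4.1* The examples are not isolated. In the proofs of Theorem 3.1 and Proposition 4.1, the function $c$ is bounded and $F''-cF'$ stays a positive distance from the boundary of $P$. Also, $\Delta_m(A,F)$ is $1$-Lipschitz in $F$ for the uniform norm. Hence the bounds on the convex dimension in Theorem 3.1 and Corollary 4.1 hold on nonempty $C^2$-open sets of mappings, all of which are $P$-SNQF.

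*Remark 4.2* Two features of Definition 2.2 are essential. First, the convex problems are single-valued. The constant set-valued mapping with value $\operatorname{conv}F(A)$ would reproduce the upper image with no variables at all. Second, the objective values are not rescaled. For the mapping (8), $F_j'=0$ implies $F_j''>0$, so all the functions $\exp(\lambda F_j)$ are convex on $A$ for large $\lambda$. This rescaling keeps the efficient points in $A$, but changes the minimal point set in $\mathbb R^l$.

## 5 Conclusions

The convexity of the upper image of a naturally quasiconvex problem cannot in general be improved to a single-valued convex model in few variables, even approximately. For every $l\ge5$, the largest convex dimension of a smooth, strictly naturally quasiconvex problem on the square, over all ordering cones in $\mathbb R^l$, is exactly $l-1$. For the Pareto cone and $l\ge4$, it lies between $\lfloor l/2\rfloor$ and $l-1$. We have not determined the exact value for that cone, nor the optimal exponent in Corollary 4.2.
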